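\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\hG}{\widehat{G}}
\newcommand{\PO}{\Pr\nolimits_{\Omega}}
\renewcommand{\abstractname}{Summary}
\title{Minimum Distance Exponents of Protograph Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the minimum distance of a protograph code can grow when its permutations are chosen as well as possible. The components are arbitrary binary linear codes, so LDPC, generalized LDPC, repeat-accumulate and turbo codes are covered. To each protograph we attach a computable number $k\in\{0,2,3,\dots,\infty\}$, which counts the ends of a codeword on the universal cover. Every $n$-fold lift has minimum distance $O(1)$ if $k=0$, and $O(n^{1-2/k}\log n)$ if $2\le k<\infty$. Under a nondegeneracy condition on the untransmitted symbols, which holds for every unpunctured Tanner graph, some lift attains $\Omega(\log n)$ if $k=2$, $\Omega(n^{1-2/k})$ if $3\le k<\infty$, and $\Omega(n)$ if $k=\infty$. For these protographs the optimal exponent is therefore one of $0,\frac13,\frac12,\frac35,\dots$ or $1$, and linear distance is attainable exactly when $k=\infty$.
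\end{abstract}

\section{Introduction}
Gallager's regular low-density parity-check (LDPC) codes of column weight at least three have minimum distance linear in the code length \cite{gallager}. Many later codes, such as turbo and repeat-accumulate codes, trade this property for a simple encoder or a good threshold. They are described by a small graph with a component code at each node \cite{forney,thorpe}, called a protograph. A long code is a \emph{lift}: one takes $n$ copies of the graph and permutes the copies of each edge. With repetition and parity-check components, the lifts form the multi-edge type (MET) ensemble \cite{met} in which each protograph edge has its own type.

Kasai, Awano, Declercq, Poulliat and Sakaniwa \cite{kasai} computed the average weight distribution of MET ensembles. For a class of unpunctured ensembles they found that its growth rate has slope $\log\rho$ at the origin, where $\rho$ is the spectral radius of the stability matrix. This test is silent at $\rho=1$, the value that an accumulator produces. It also describes the average code, whereas a designer may choose the permutations. The underlying question is which code structures permit which minimum distances.

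This question has mostly been treated one family at a time. Kahale and Urbanke \cite{ku} found the exponent $1-2/q$ for $q$ parallel recursive encoders with random interleavers. Breiling \cite{breiling} proved a logarithmic bound for two encoders and any interleaver. Bazzi, Mahdian and Spielman \cite{bms} proved sublinear bounds for parallel and two-stage serial concatenations, and showed that repetition followed by two accumulators can be asymptotically good. For one accumulator together with columns of weight $q$, Tillich and Z\'emor \cite{tz} obtained the lower exponent $1-2/q$ and the upper exponent $1-1/q$. The latter was recently reduced to $1-1/(q-1)+\epsilon$ \cite{arnault}. For general structures, sufficient conditions for linear distance are given in \cite{ddja}, and necessary conditions in \cite{ota,at}, which are the closest predecessors of this work.

In this paper we define one invariant $k$ for all protographs with binary linear components. It bounds the minimum distance of every lift. If the untransmitted symbols are nondegenerate, the bound is attained up to a factor $O(\log n)$, and $k=\infty$ is necessary and sufficient for linear distance. In particular, the gap between the exponents in \cite{tz,arnault} is closed for the protograph members of that family. To our knowledge no such classification was known, even for Tanner graphs.

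Section~\ref{s:def} defines $k$ and states the main theorem. Section~\ref{s:tree} describes the codewords on the universal cover, and Section~\ref{s:upper} proves the upper bounds. For the lower bounds, Section~\ref{s:ens} constructs an expurgated ensemble, Section~\ref{s:count} enumerates its small codewords, and Section~\ref{s:punct} treats puncturing. Section~\ref{s:stab} computes $k$ and compares it with the stability condition.

\section{Protograph Codes}\label{s:def}
We begin with an example. Take one check node, one variable node joined to it by two edges, and one variable node joined to it by $q\ge3$ edges. The lifts are systematic repeat-accumulate codes. In the universal covering tree, the variable nodes of degree two form two-way infinite paths. Putting ones on such a path gives a periodic codeword with two ends. Now put a one on a single node of degree $q$, and on half of each of the $q$ adjacent paths. This codeword has $q$ ends and is not a sum of the periodic ones. The invariant of this protograph will be $k=q$.

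In general, a \emph{protograph} $B$ is a finite connected graph, with loops and multiple edges allowed. Each edge has two \emph{sockets} $s,\bar s$, one at each endpoint. The graph carries the following data.
\begin{enumerate}
\item Finite-dimensional $\F$-spaces $U_v$ for the nodes and $V_e$ for the edges.
\item A linear map $r_s:U_v\to V_e$ for each socket $s$ of $e$ at $v$.
\item A linear map $\tau_v:U_v\to\F^{a_v}$ for each node, giving its transmitted bits.
\end{enumerate}
In a Tanner graph, a variable node has $U_v=\F$ and all its maps are the identity, except that $\tau_v=0$ if it is punctured. At a check node, $U_v$ is the even-weight code, the $r_s$ are its coordinates, and $\tau_v=0$. A convolutional encoder is a node whose space consists of the branches of a trellis section, with a loop carrying the state.

An \emph{$n$-lift} $G$ has $n$ copies of each node, and joins the copies of the two sockets of each edge $e$ by a permutation $\pi_e$. Each copy inherits the data of its \emph{type} in $B$. The lift is \emph{tail-biting} if $\pi_e$ is an $n$-cycle for every loop $e$, so that each encoder has a single trellis.

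A \emph{word} $x$ assigns a vector $x_u\in U_u$ to each node. Its syndrome on an edge with sockets $s$ at $u$ and $\bar s$ at $u'$ is $\partial x=r_sx_u+r_{\bar s}x_{u'}$. It is a \emph{codeword} if $\partial x=0$ on all edges. The \emph{active graph} of a codeword consists of the nodes and edges with nonzero value. The \emph{weight} $w(x)$ is the number of transmitted ones, and the \emph{size} $|x|$ is the number of nodes with $x_u\ne0$. We put
\[
 d(G)=\min w(x),\qquad d_0(G)=\min|x|,
\]
where $x$ runs over the nonzero codewords and $\min\emptyset=\infty$. If $d(G)>0$, the transmitted code has dimension at least $n(\sum_v\dim U_v-\sum_e\dim V_e)$, so it has at least the design rate.

Let $T$ be the universal covering tree of $B$. Codewords on $T$ may have infinite support. An \emph{end} of $T$ is a class of rays, two rays being equivalent if they share a subray. A codeword \emph{has} this end if its support meets every half-tree containing the end. A \emph{line} is a codeword that has exactly two ends and is fixed by a nontrivial deck transformation. We define
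\[
 k(B)=\min\{\text{number of ends of }x:\ x\text{ is not a finite sum of lines}\},
\]
where $x$ runs over the codewords on $T$ with finitely many ends.

For the lower bounds we need a condition on the untransmitted symbols. We call $B$ \emph{proper} if the following hold.
\begin{itemize}
\item[(P1)] $B$ itself has no nonzero codeword of weight zero.
\item[(P2)] Let $Z_v\subseteq\ker\tau_v$ be subspaces, not all zero, and put $Z_e=r_sZ_v+r_{\bar s}Z_{v'}$ for each edge $e=vv'$. Then $\sum_v\dim Z_v<\sum_e\dim Z_e$.
\end{itemize}
For a Tanner graph, (P2) says that every nonempty set of punctured nodes has more adjacent checks than members. Unpunctured Tanner graphs are proper.

These conditions exclude only ambiguous or redundant descriptions. If (P1) fails, then $d(G)=0$ for every lift. If (P1) holds and $Z$ violates (P2), the two sums are equal. On a lift with $d(G)>0$, the map $\partial$ is then bijective on $Z$, so dividing all spaces by $Z$ does not change the code. Repeating this gives a proper protograph that defines the same code on every lift with $d(G)>0$.

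\begin{theorem}\label{t:main}
Let $B$ be a protograph and $k=k(B)$. Then $k\ne1$, and there are $c,C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Every $n$-lift $G$ satisfies
\[
 d(G)\le\begin{cases}C&(k=0),\\ Cn^{1-2/k}\log n&(2\le k<\infty).\end{cases}
\]
\item[(ii)] If $B$ is proper, some tail-biting $n$-lift $G$ satisfies
\[
 d(G)\ge\begin{cases}c\log n&(k=2),\\ cn^{1-2/k}&(3\le k<\infty),\\ cn&(k=\infty).\end{cases}
\]
\end{enumerate}
\end{theorem}

Thus a proper protograph of positive design rate has asymptotically good lifts if and only if $k=\infty$. Below, $n$ is large, and $c,C$ are positive constants that depend only on $B$ and may change from line to line.

\section{Codewords on the Universal Cover}\label{s:tree}
An \emph{axis} is a two-way infinite path of $T$ that is translated along itself by a nontrivial deck transformation. Two axes that share a ray coincide: suitable powers of the two translations agree at a node, and the deck group acts freely. The ends of a line are those of an axis. Lines with the same ends add up to a line or to zero. We obtain the following fact.
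\begin{itemize}
\item[(E)] A finite sum of lines is a sum of lines with distinct axes, and its ends are exactly the ends of these axes.
\end{itemize}
In particular, $k=0$ if and only if $T$ has a nonzero codeword of finite support.

Until Section~\ref{s:punct} we study the size and ignore the maps $\tau_v$. We call a protograph \emph{reduced} if every nonzero vector of every $U_v$ is nonzero on at least two sockets. Its active graphs then have minimum degree at least two, so $k\ge2$.

\begin{lemma}\label{l:reduce}
Either $k(B)=0$ and $d_0(G)\le C$ for all lifts, or there is a reduced protograph $B'$ on the same graph such that $k(B')=k(B)$ and $d_0'(G)\le d_0(G)\le Cd_0'(G)$ for all lifts.
\end{lemma}
\begin{proof}
Suppose $y\in U_v$ is nonzero on exactly one socket $s$, belonging to $e$. Replace $U_v$ by $U_v/\langle y\rangle$ and $V_e$ by $V_e/\langle r_sy\rangle$. On any lift and on $T$, the quotient map $x\mapsto x'$ is a bijection of codewords. Indeed, choose representatives for $x'$, with zero representing zero. The syndrome on each edge of type $e$ lies in $\langle r_sy\rangle$, and is removed in exactly one way by adding a multiple of $y$ at its socket $s$.

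The support of $x$ contains that of $x'$, and has at most one additional neighbour for each of its nodes. The bijection commutes with deck transformations. It therefore preserves ends, lines and $k$, and changes sizes by a factor at most two.

Repeat this step as long as possible. If a nonzero vector vanishing on all its sockets remains, it is a codeword of size one on $T$ and on every lift. Otherwise the protograph is reduced.
\end{proof}

Since $d\le Cd_0$, this settles the case $k=0$ and shows $k\ne1$. From here through Section~\ref{s:count}, $B$ is reduced.

A \emph{state} is a directed edge $e$ of $B$ with a nonzero value in $V_e$. Draw an arrow between two states if some vector of a node is nonzero on exactly two sockets, entering with the first state and leaving with the second. This gives a finite digraph $\Gamma$. Codewords with two ends correspond to two-way infinite walks in $\Gamma$, and lines correspond to periodic walks. Let $\Gamma_0$ be the union of all two-way infinite walks.

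\begin{lemma}\label{l:witness}
We have $k\ge3$ if and only if $\Gamma_0$ is a disjoint union of directed cycles. If $k<\infty$, there is a codeword on $T$, called a \emph{witness}, which outside a finite subtree is supported on $k$ disjoint rays and agrees on them with $k$ lines having distinct axes.
\end{lemma}
\begin{proof}
If $\Gamma_0$ is a disjoint union of cycles, every codeword with two ends is a line, so $k\ge3$. Otherwise some state has two outgoing arrows in $\Gamma_0$. Join one eventually periodic past of this state to two different eventually periodic futures. At most one of the two walks is periodic. By (E), the other is not a sum of lines, so $k=2$.

If $3\le k<\infty$, take any codeword attaining $k$. Its active graph is a forest with minimum degree at least two and with $k$ ends. Outside a finite subtree it consists of $k$ rays, and the walk along each ray eventually stays in $\Gamma_0$.

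In both cases we have a codeword attaining $k$ whose rays eventually agree with lines. If two rays lay on the same axis, adding the line of one of them would remove an end and create none. This contradicts the minimality of $k$.
\end{proof}

We now fix a family $\mathcal A$ of axes. If $k\ge3$, take the axes of all lines. If $k=2$, take the translates of the two axes of a witness. In both cases add the axes obtained by repeating a loop of $B$. The family has finitely many orbits under the deck group.

Each orbit gives a primitive closed non-backtracking walk in $B$. Its lifts to $G$ close up into cycles, which we call \emph{tracks}. Let $\hG$ be the disjoint union of the tracks, with its natural map to $G$. The nodes of $\hG$ over a node $u$ correspond to the axes of $\mathcal A$ through a fixed preimage of $u$ in $T$. Since distinct axes share no ray, there is a constant $K$ with the following property.
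\begin{itemize}
\item[(K)] At most $K$ track nodes lie over a node of $G$, and at most $K$ track edges lie over an edge. Two distinct track edges over the same edge, followed in the same direction, separate within $K$ steps.
\end{itemize}

A nonzero codeword supported on an axis is nonzero on all its nodes and edges. Give each node and edge of $\hG$ the space of values taken there by the codewords supported on its axis. Then all socket maps of $\hG$ are isomorphisms. Let $\iota$ add up the entries lying over each node or edge of $G$. We have $\partial\iota=\iota\partial$.

\section{Upper Bound for Arbitrary Lifts}\label{s:upper}
The proof of Theorem~\ref{t:main}(i) has three parts.
\begin{enumerate}
\item Place truncated copies of a witness at $cn$ positions of $G$.
\item Select $O(\log n)$ copies whose loose ends can be joined along the tracks.
\item Show that the resulting codeword is not zero.
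\end{enumerate}
The second part follows the idea of pairing nearby trellis positions used in \cite{breiling,bms,tz}. The third is needed because tracks may overlap and cancel. The next two lemmas deal with it.

\begin{lemma}\label{l:girth}
For every $g_0$ there is $N$ such that each $n$-lift $G$ is covered by an $Nn$-lift $G'$ of girth greater than $g_0$ with $d_0(G)\le d_0(G')$.
\end{lemma}
\begin{proof}
Let $H'\to H$ be a 2-lift with involution $\theta$, and let $x\ne0$ be a codeword on $H'$. One of $x$ and $x+\theta x$ is nonzero and invariant. It descends to a nonzero codeword on $H$ of size at most $|x|$. Hence $d_0(H)\le d_0(H')$.

Suppose $H$ has girth $t$. A random 2-lift has on average as many $t$-cycles as $H$, while the trivial 2-lift has twice as many. So some 2-lift has fewer, and none has shorter cycles. Thus a finite tower of 2-lifts of $B$ reaches girth greater than $g_0$. Pull this tower back to $G$.
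\end{proof}

\begin{lemma}\label{l:cancel}
Let $y$ be a word on $\hG$ whose support is partitioned into $j$ paths, with $\partial y=0$ on the inner edges of these paths. If $|y|<d_0(G)$, then
\[
 |\iota y|\ge|y|/K-K_1j,
\]
where $K_1$ depends only on $K$.
\end{lemma}
\begin{proof}
List the nodes in order, path by path, and regard their values as vectors in $\bigoplus_{u\in G}U_u$. A path with $t$ nodes also gives $t+1$ nonzero vectors in $\bigoplus_{f\in G}V_f$, namely the socket values on its inner edges and on its two terminal edges. List these in the same order. Call a node or edge \emph{new} if its vector is outside the span of the earlier vectors in its list, and \emph{old} otherwise.

Both edges of an old node are old. To see this, write its vector as a sum of earlier vectors at the same node of $G$, and apply the map $r_s$ of either of its two sockets. The nonzero terms are vectors of earlier edges.

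Hence the new nodes and new inner edges form disjoint subpaths, which we call \emph{runs}. Since $|y|<d_0(G)$, the map $\partial$ embeds the span of the node vectors in the span of the edge vectors. So there are no more new nodes than new edges. There are only $2j$ terminal edges, and therefore at most $2j$ runs.

Call a node of $G$ \emph{singular} if it lies under an endpoint of a run or of a path. There are at most $6j$ singular nodes. Let $\lambda$ be an old node over a nonsingular node $u$, and write $y_\lambda=\sum_{\mu\in I}y_\mu$ with $I$ a nonempty set of new nodes over $u$. The edges at these $\mu$ are new, so their vectors are independent. It follows that every $\mu\in I$ uses the same two sockets as $\lambda$. It also follows that the next edge of $\lambda$ is old.

If the next node $\lambda'$ lies over a nonsingular node, it is old too, since otherwise it would be an endpoint of a run. By independence of the new edge vectors, its set $I'$ consists of the continuations of the nodes in $I$. By (K), this cannot continue for more than $K$ steps. So every old node is within $K+1$ steps of a track node over a singular node, and there are at most $K_1j$ old nodes.

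The support of $y$ covers at least $|y|/K$ nodes of $G$. Over all but $K_1j$ of them the vectors are independent, and their sum is nonzero.
\end{proof}

An \emph{even cover} of a hypergraph is a nonempty set of hyperedges that covers each vertex an even number of times. We use the following case of the hypergraph Moore bound.

\begin{lemma}[{\cite[Theorem 1.2]{bknpw}, \cite[Theorem 1.1]{sh}}]\label{l:moore}
For each $k\ge2$ there is $C_k$ such that every $k$-uniform hypergraph with $m$ vertices and at least $C_km^{k/2}$ hyperedges has an even cover of at most $C_k\log m$ hyperedges.
\end{lemma}

For $k=2$ this is the usual Moore bound, and for even $k$ it is due to \cite{nv}. For odd $k$, the earlier bounds in \cite{nv,hkm} would give Theorem~\ref{t:main}(i) with an additional factor $(\log n)^{2/k}$.

\begin{proof}[Proof of Theorem~\ref{t:main}(i) for $2\le k<\infty$]
Restrict a witness to a large finite subtree $S$. The syndrome of the restriction has $k$ nonzero entries. They are values of lines on edges of $k$ distinct axes.

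Fix $g_1>K(kK_1+|S|)$ and put $g_2=g_1+2|S|+2$. By Lemma~\ref{l:girth}, we may assume that all balls of radius $g_2$ in $G$ are trees. Root $S$, and choose $cn$ nodes $p$ of $G$ of the type of the root, at pairwise distance greater than $g_2$. Copying the restricted witness to $p$ gives a word $x_p$ with
\[
 |x_p|\le|S|,\qquad \partial x_p=\iota\xi_p,
\]
where $\xi_p$ has $k$ nonzero entries on edges of $\hG$. We call these entries \emph{ports}.

Every track has more than $g_1$ nodes, and any two ports on a track are separated by more than $g_1$ nodes. For ports of different $p$ this follows from their distance. For ports of the same $p$, it holds because the ball around $p$ is a tree and the axes are distinct.

Put $L=\lceil C_1n^{1-2/k}\rceil$, and suppose $d_0(G)>C_2L\log n$, where $C_1$ and then $C_2$ are large constants. We derive a contradiction.

A track of length less than $L$ carries no nonzero codeword $y$ of $\hG$. Otherwise Lemma~\ref{l:cancel} with $j=1$ would make $\iota y$ a nonzero codeword of size less than $L$. By counting dimensions, $\partial$ is bijective on such a track. So a port on it is the syndrome of a word of size less than $L$. Give all these ports the label $*$.

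Cut every other track into pieces of between $L$ and $2L$ edges. Identify the edge spaces within a piece by the socket isomorphisms, and label a port by its piece and its value. The sum of two ports with equal labels is then the syndrome of a word of size at most $2L$.

Associate with $p$ the $k$-set $\{(i,\text{label of the $i$th port of }p):1\le i\le k\}$. These sets lie in a vertex set of size $m\le Cn/L$, and $cn\ge C_km^{k/2}$ when $C_1$ is large. Either two sets coincide, or Lemma~\ref{l:moore} applies. In both cases we find a nonempty set $J$ of $O(\log n)$ nodes $p$ whose ports can be paired with equal labels. Thus there is a word $y$, supported on the tracks of these ports, with
\[
 \partial y=\sum_{p\in J}\xi_p,\qquad |y|\le kL|J|.
\]
Then $z=\iota y+\sum_{p\in J}x_p$ is a codeword of size $O(L\log n)$.

The $k|J|$ ports cut their tracks into $k|J|$ paths, each with more than $g_1$ nodes. On each path, $y$ is either zero or nowhere zero. It is nonzero on at least one side of each port, so $|y|\ge g_1k|J|/2\ge g_1|J|$. Lemma~\ref{l:cancel} gives
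\[
 |\iota y|\ge(g_1/K-kK_1)|J|>|S|\,|J|.
\]
Hence $z\ne0$, which is the desired contradiction.
\end{proof}

\section{An Expurgated Ensemble}\label{s:ens}
A uniformly random lift usually has short tracks, and these can carry small codewords. We exclude them by conditioning. The event may have very small probability, so we control the conditional distribution by switchings, as is done for short cycles in \cite{es,mww}.

Fix a small constant $\delta>0$ and put
\[
 h=\lfloor\delta n\rfloor,\quad g=\lfloor\delta\log n\rfloor,\quad \ell=\lceil n^{3/5}\rceil,\quad R=\lfloor n^{1/10}\rfloor.
\]
A track is \emph{short} if its length is at most $h$. A cycle of $G$ is \emph{short} if its length is at most $g$. Let $\Omega$ be the set of $n$-lifts with neither, and $\Omega^*$ the set of its tail-biting members. We write $\Pr$ and $\PO$ for the uniform distributions on all lifts and on $\Omega$.

An \emph{arc} is a set of consecutive edges of a track. An \emph{overlap} is a pair of distinct track edges over the same edge of $G$. Let $Q$ be the set of lifts in which any two arcs of at most $\ell$ edges together contain at most $C_0n^{1/5}$ overlaps.

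\begin{lemma}\label{l:typical}
There are constants $C_0,C_3$, independent of $\delta$, such that the following hold for small $\delta$. First, $\Pr(Q)\ge1-e^{-n^{1/5}}$. Second, with probability at least $1/2$, the lift lies in $Q$ and has at most $n^{1/20}$ short tracks and cycles, of total length at most $C_3h$.
\end{lemma}
\begin{proof}
Follow two tracks for $\ell$ steps from given starting points, exposing edges of $G$ when needed. A \emph{collision} is a newly exposed edge that ends at a node already visited. Each step is a collision with conditional probability at most $3\ell/n$. By the Chernoff bound, there are more than $50n^{1/5}$ collisions with probability at most $2^{-50n^{1/5}}$.

The cyclomatic number of the explored graph is at most the number of collisions, and the graph has at most four leaves. Outside the exceptional event it thus has $O(n^{1/5})$ nodes of degree at least three. By (K), every overlap lies within bounded distance of such a node or of an endpoint of an arc. A union bound over $O(n^2)$ starting points and directions proves the first claim.

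Next, with probability $1-o(1)$, at least half the edges of each short track overlap no other edge of that track. Let $t$ be its length. If $t\ge4C_0n^{1/5}$ and the lift is in $Q$, the track contains at most $C_0\lceil t/\ell\rceil^2n^{1/5}\le t/4$ overlaps, since $\delta$ is small. If $t<4C_0n^{1/5}$, an overlap forces cyclomatic number at least two by (K), and hence two collisions. This has probability $O(n^{-6/5})$ for each of $O(n)$ starting points.

For $t\le h$, let $N_t$ count the edges on tracks of length $t$ that overlap no other edge of their track. Explore the track so that this edge comes last. It is then still unexposed, and it closes the track with probability at most $2/n$. Thus $\mathbb EN_t\le C$. On the event above, the short tracks number at most $2\sum_tN_t/t$ and have total length at most $2\sum_tN_t$. The expected number of short cycles is at most $C^g\le n^{1/30}$. Markov's inequality completes the proof.
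\end{proof}

To \emph{switch} two edges of the same type is to exchange their sockets on one side. This replaces them by two new edges. We call $f'$ \emph{safe} for $f$ if, after switching them, no short track or short cycle passes through a new edge.

\begin{lemma}\label{l:safe}
Let $G$ be within $R$ switches of a member of $Q$, and let its short tracks and cycles have total length at most $C_3h$. If $\delta$ is small, every edge $f$ has at least $3n/4$ safe partners.
\end{lemma}
\begin{proof}
Exclude $f'$ in the following cases.
\begin{enumerate}
\item It lies on a short track or short cycle.
\item It is within distance $g$ of $f$, or within $h$ steps of $f$ along a track.
\item A track that is not short passes through it twice within $h$ steps.
\end{enumerate}
Every other partner is safe. Indeed, each new edge contains a socket of $f'$. Follow a short track or cycle from this socket until it next meets a new edge. It arrives at a socket of $f$ or of $f'$ using only old edges, so one of the three cases applies.

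The first two cases exclude $O(h)$ edges. For the third, cover the tracks that are not short by $O(n/h)$ arcs of at most $3h$ edges, so that any two edges within $h$ steps lie in a common arc. Discard the at most $2R$ edges of $G$ created by switches. Each arc then splits into at most $4h/\ell$ arcs of the member of $Q$, each with at most $\ell$ edges. So it contains at most $16C_0h^2/n$ overlaps. Altogether $O(h)$ edges are excluded, with a constant independent of $\delta$.
\end{proof}

A \emph{pattern} is a finite connected graph $X$ with a map to $B$, a root and a spanning tree. The edges outside the tree are its \emph{closing edges}. The pattern \emph{occurs at} $p$ if there is a type-preserving map $X\to G$ that sends the root to $p$, and under which no closing edge shares its image with another edge. The map is determined by $p$ and the tree. It need not be injective.

\begin{lemma}\label{l:spread}
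We have $\Pr(\Omega)\ge2^{-R}$, $\PO(Q)=1-o(1)$ and $\PO(\Omega^*)\ge c$. If a pattern $X$ has at most $n/8$ edges, of which $\beta$ are closing, then
\begin{equation}\label{e:spread}
 \PO(G\in Q\text{ and }X\text{ occurs at }p)\le(4/n)^{\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Take a lift as in the second part of Lemma~\ref{l:typical}. A safe switch at an edge of a short track or cycle destroys it and creates no other. So at most $n^{1/20}$ switches lead into $\Omega$. Only $\exp(O(n^{1/20}\log n))$ lifts lie within that many switches of a given lift. This proves $\Pr(\Omega)\ge2^{-R}$, and $\PO(Q)=1-o(1)$ follows.

In a member of $\Omega\cap Q$, each loop permutation has at most $n/h$ cycles, because these cycles are tracks. If it has more than one, choose $f$ in a shortest cycle and a safe $f'$ in another cycle. There are at least $hn/4$ choices, and each merges two cycles while staying in $\Omega$. A bounded number of steps leads into $\Omega^*$. Each step can be reversed in $O(n^2)$ ways, so $|\Omega\cap Q|\le C|\Omega^*|$.

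For \eqref{e:spread}, first let $\beta\le R$. Switch the closing edges one after another. Each time choose a safe partner that is outside the original image of $X$ and was not created by an earlier switch. There are at least $(n/2)^\beta$ sequences of choices, and each ends in $\Omega$. The image of the tree is untouched. From the final lift we can therefore locate the sockets of all closing edges and undo the switches. So the final lift determines both $G$ and the choices, and the probability is at most $(2/n)^\beta$.

If $\beta>R$, the same argument without the safety requirement gives the bound $(2/n)^\beta$ under $\Pr$. Divide by $\Pr(\Omega)\ge2^{-\beta}$.
\end{proof}

The bound \eqref{e:spread} loses a constant factor only for each closing edge, however many tree edges there are. This lets us count codewords that contain very long paths.

\section{Enumeration of Small Codewords}\label{s:count}
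In this section $k\ge3$. Let $\omega$ be at most a small constant, and assume $n\omega^{k/2}\le1$ if $k<\infty$. Suppose $G\in\Omega$ has a nonzero codeword of size at most $\omega n$. We first extract a pattern from its active graph, and then count these patterns.

Let $\gamma$ be the number of states. Call an active node \emph{smooth} if all nodes within distance $\gamma$ of it in the active graph have degree two. The walk through a smooth node repeats a state on each side, so its arrow lies in $\Gamma_0$. By Lemma~\ref{l:witness}, each active edge at a smooth node belongs to a unique line, and so determines a unique track edge. The two edges at a smooth node determine consecutive track edges.

Delete the smooth nodes. The components that remain are \emph{clusters}, and the active edges leaving a cluster are its \emph{exits}. Consider a cluster with cyclomatic number $b$ and $q$ exits. Each of its nodes is within distance $\gamma$ of one of its nodes of degree at least three. The sum of $\deg-2$ over the cluster is $2b+q-2$. Hence $2b+q\ge3$, and the cluster has at most $C(b+q)$ nodes.

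Call the cluster a \emph{crossing} if $b=0$ and $q<k$, and a \emph{junction} otherwise. Lift a crossing to $T$ and continue each exit along its line. We obtain a codeword with $q<k$ ends, which is a sum of lines. By (E), the track of each exit runs through the crossing and leaves as the track of another exit.

If there were no junction, the track of a smooth node would stay in the active graph. Its length would be at most $K\omega n\le h$, which is impossible in $\Omega$. So junctions exist. Follow the track from each exit of a junction, through smooth nodes and crossings, until it enters a junction. This pairs the exits of the junctions by disjoint arcs of $\hG$, called \emph{links}. They have at most $2K\omega n$ edges in total.

Let $X$ be a connected component of the abstract graph formed by the junctions and links. Links may meet in $G$, but only inside crossings. Choose a spanning tree of $X$ that contains every link edge other than the exits of junctions. Then no closing edge shares its image with another edge, so $X$ occurs in $G$.

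Suppose $X$ has $t$ junctions with parameters $(b_i,q_i)$, and $m=\frac12\sum_iq_i$ links. Then
\[
 \beta=\sum_ib_i+m-t+1.
\]
Order the junctions, root each of them, and root $X$ at the first. The pattern is described by the following three choices.
\begin{enumerate}
\item \emph{The junctions.} A spanning tree of a junction is a rooted subtree of $T$ with at most $C(b+q)$ nodes. We also mark its exits and their axes, and pair $2b$ further sockets. This gives at most $C^{b+q}b^b$ choices, where $0^0=1$.
\item \emph{The pairing of the exits.} There are $(2m-1)!!\le2^mm!$ choices.
\item \emph{The lengths of the links.} There are at most $(2K\omega n)^m/m!$ choices. A link is determined by its first exit and its length.
\end{enumerate}
There are $n$ positions for the root. The junctions have disjoint images in $G$, so their $t!$ orders give distinct pairs of a description and a root position. By \eqref{e:spread}, the probability that $G\in Q$ and such an $X$ occurs is therefore at most
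\[
 \sum_{t\ge1}\frac1{t!}\sum_{(b_i,q_i)}n\Bigl(\frac4n\Bigr)^{\beta}(4K\omega n)^m\prod_{i=1}^tC^{b_i+q_i}b_i^{b_i}\le4(e^{\Phi}-1),
\]
where
\[
 \Phi=\sum_{(b,q)}n\Bigl(\frac{Cb}{n}\Bigr)^b(C\sqrt\omega)^q
\]
and the sum is over the possible parameters of a junction.

For $b=0$ we have $q\ge k$. These terms contribute $O(n\omega^{k/2})$, and are absent if $k=\infty$. For $b=1$ the junction contains a cycle longer than $g$. Hence $q\ge g/C-1$, and these terms contribute $o(1)$. The terms with $2\le b\le C\omega n$ contribute $O(1/n)$, since $\omega$ is small. We have proved the following theorem.

\begin{theorem}\label{t:size}
Let $B$ be reduced. If $3\le k<\infty$ and $0<\epsilon\le1$, then
\[
 \PO\bigl(d_0(G)\le\epsilon n^{1-2/k}\bigr)\le C\epsilon^{k/2}+o(1).
\]
If $k=\infty$, then $\PO(d_0(G)\le cn)=o(1)$.
\end{theorem}

For $k=2$, every member of $\Omega$ has $d_0(G)>g$, because a nonempty active graph contains a cycle.

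\section{Effect of Puncturing}\label{s:punct}
We return to a proper protograph $B$ with $k\ge2$, not necessarily reduced. The ensemble $\Omega$ is that of its reduction, which has the same lifts. By Lemma~\ref{l:reduce}, the lower bounds on $d_0$ remain valid. It remains to compare weight with size.

For large codewords we use the following lemma. It is a Harder--Narasimhan type filtration for entropy. Related reductions to subspaces appear in discrete Brascamp--Lieb inequalities \cite{cdksy} and in the theory of sheaves on graphs \cite{friedman}. Entropies are in bits.

\begin{lemma}\label{l:entropy}
To each distribution of a random vector $Y$ in a finite $\F$-space one can assign subspaces $Z_t(Y)$, $0<t<1$, such that
\[
 H(Y)=\int_0^1\dim Z_t(Y)\,dt,\qquad rZ_t(Y)\subseteq Z_t(rY)
\]
for every linear map $r$, and $Z_t(Y)=0$ when $Y$ is constant.
\end{lemma}
\begin{proof}
Put $\phi_Y(Z)=H(Y\bmod Z)+t\dim Z$. Given subspaces $Z$ and $Z'$ of the domain and the target of $r$, let $W=Z\cap r^{-1}Z'$ and $W'=Z'+rZ$. Knowing $Y\bmod W$ is the same as knowing both $Y\bmod Z$ and $rY\bmod Z'$. The variable $rY\bmod W'$ is a function of each of these two. Also $Z/W\cong W'/Z'$. Hence
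\begin{equation}\label{e:sub}
 \phi_Y(W)+\phi_{rY}(W')\le\phi_Y(Z)+\phi_{rY}(Z').
\end{equation}
Taking $r$ to be the identity shows that $\phi_Y$ has a smallest minimizer, which we call $Z_t(Y)$. Taking $Z=Z_t(Y)$ and $Z'=Z_t(rY)$ in \eqref{e:sub} shows that $W$ is also a minimizer. So $W=Z$, which is the required inclusion.

The function $t\mapsto\min\phi_Y$ is piecewise linear with slope $\dim Z_t(Y)$. It equals $0$ at $t=0$ and $H(Y)$ at $t=1$. This gives the integral. The last assertion is immediate.
\end{proof}

\begin{lemma}\label{l:weight}
If $B$ is proper, then with $\PO$-probability $1-o(1)$ every codeword satisfies $w(x)\ge c|x|$.
\end{lemma}
\begin{proof}
We first treat small codewords. Call an active node \emph{silent} if $\tau x_u=0$. By (P2), silent nodes have degree at least two.

A non-backtracking walk in the active graph passes through at most $\sum_e\dim V_e$ consecutive silent nodes of degree two. Otherwise, read its node vectors $y_1,y_2,\dots$ and edge vectors $a_0,a_1,\dots$ in $B$. Let $a_i$ be the first edge vector that depends on the earlier ones. Since both edges of an old node are old, as in Lemma~\ref{l:cancel}, the vectors $y_1,\dots,y_i$ are independent. They span a family with $\sum\dim Z_v=i=\sum\dim Z_e$, contrary to (P2).

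Let the active graph have $N=|x|$ nodes and at most $(1+\epsilon)N$ edges. At most $w(x)$ nodes are not silent, so at most $2\epsilon N+2w(x)$ nodes have degree three or more. Every node is within bounded distance of one of these two kinds. Hence $N\le C(w(x)+\epsilon N)$. Fixing $\epsilon$ small gives $w(x)\ge cN$.

A subgraph with more edges has a component with $N'$ nodes and cyclomatic number $\beta>1+\epsilon N'$. There are at most $(C\beta)^\beta$ such patterns for each $\beta$. If $\eta>0$ is small, then by \eqref{e:spread} one with at most $\eta n$ nodes occurs with probability at most
\[
 o(1)+n\sum_{2\le\beta\le C\eta n}(C\beta/n)^\beta=o(1).
\]
This settles all codewords with $|x|\le\eta n$.

For larger codewords we use the average weight distribution, in the form given by the Bethe entropy \cite{kasai,vontobel}. Let $Y_v$ and $Y_e$ have the empirical distributions $\mu_v$ and $\mu_e$ of a codeword on the copies of $v$ and $e$. Then $r_sY_v$ is distributed as $Y_e$. The expected number of codewords with these distributions in a uniform lift is
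\[
 \frac{\prod_v\binom{n}{n\mu_v}}{\prod_e\binom{n}{n\mu_e}}=2^{nF(\mu)+O(\log n)},\qquad F(\mu)=\sum_vH(Y_v)-\sum_eH(Y_e).
\]
Consider the compact set of consistent $\mu$ with $\sum_v\Pr(Y_v\ne0)\ge\eta$. Suppose such a $\mu$ has weight zero, so that $\tau_vY_v=0$ for all $v$. By Lemma~\ref{l:entropy}, we have $Z_t(Y_v)\subseteq\ker\tau_v$ and $r_sZ_t(Y_v)\subseteq Z_t(Y_e)$, and
\[
 F(\mu)=\int_0^1\Bigl(\sum_v\dim Z_t(Y_v)-\sum_e\dim Z_t(Y_e)\Bigr)dt.
\]
By (P2), this is negative unless every $Y_v$ is constant. That case is excluded by (P1).

By compactness, $F\le-c$ on the part of this set with normalized weight at most some $\theta>0$. There are polynomially many empirical distributions. So a codeword with $|x|\ge\eta n$ and $w(x)\le\theta n$ exists with probability at most $2^{-cn}$ in a uniform lift. Dividing by $\Pr(\Omega)\ge2^{-R}$ leaves $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
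Combine Lemma~\ref{l:weight} with Theorem~\ref{t:size}, or with $d_0>g$ if $k=2$. When $3\le k<\infty$, choose $\epsilon$ small. The probability of failure under $\PO$ is then less than $\PO(\Omega^*)$, which is bounded below by Lemma~\ref{l:spread}. So some member of $\Omega^*$ has the stated distance.
\end{proof}

\section{Computation of $k$ and the Stability Condition}\label{s:stab}
Although $k$ is defined on an infinite tree, it can be found in finitely many steps.

\begin{theorem}\label{t:compute}
There is an algorithm that computes $k(B)$ from $B$.
\end{theorem}
\begin{proof}
Lemmas~\ref{l:reduce} and~\ref{l:witness} decide whether $k=0$ or $k=2$. So let $B$ be reduced, with $k\ge3$.

Consider the finitely supported pairs $(x,\xi)$ on $T$ with $\partial x=\iota\xi$, where $\xi$ assigns values to the edges of the axes. Orient the axes invariantly, and attach to each nonzero entry of $\xi$ the forward half of the line with that value. This turns $x$ into a codeword $\tilde x$ that has only forward ends. If $\tilde x$ has an end, then $k<\infty$ by (E). Conversely, a truncated witness gives a pair for which $\tilde x$ has an end. The pairs for which $\tilde x$ has no end form a deck-invariant subspace. It thus suffices to test a finite set of generators.

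The pairs are the finite codewords of another protograph. To form it, add to a node, for each track edge of $B$, a direct summand that maps onto the space of that track edge at one socket and vanishes on the others. Apply the steps of Lemma~\ref{l:reduce} to this protograph, splitting off any vector that vanishes on all its sockets. The process ends with a reduced protograph, which has no nonzero finite codeword. So the vectors split off give finitely many generators, up to deck transformations. This decides whether $k=\infty$.

If $k<\infty$, a witness has a connected active graph with a single cluster. Otherwise we could split it into components, or cut it at a smooth node between two clusters and continue both halves along the line there. Up to a line, it would then be a sum of codewords with fewer ends. Thus $k$ is the least $q$ for which $T$ has a cluster with $q$ exits on distinct axes. Such a cluster has at most $Cq$ nodes, so we can test $q=3,4,\dots$ in turn.
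\end{proof}

For Tanner graphs the answer is explicit. To \emph{peel} a Tanner graph is to delete a variable node of degree one together with its check node, as long as possible. This is the reduction of Lemma~\ref{l:reduce}. So $k=0$ exactly when peeling produces a variable node of degree zero.

Otherwise, let $B_2$ be the subgraph of the peeled graph formed by the check nodes and the variable nodes of degree two. Give every edge its own type. The stability matrix $\Lambda(\mathbf1)\mathrm P$ of \cite{kasai} for the peeled graph then counts non-backtracking steps from check to check in $B_2$. Its spectral radius $\rho$ is $0$ if $B_2$ is a forest, greater than $1$ if some component has two independent cycles, and $1$ otherwise. Call a component with exactly one cycle an \emph{accumulator}.

\begin{theorem}\label{t:ldpc}
Let $B$ be a Tanner graph whose peeling produces no variable node of degree zero, and work in the peeled graph. If $\rho>1$, then $k=2$. If $\rho\le1$, consider the finite nonempty sets $S$ of variable nodes of $T$, outside the accumulators, such that every check outside the accumulators has an even number of neighbours in $S$. Then $k$ is the least number $\kappa$ of edges from such a set to the accumulators, and $k=\infty$ if there is no such set.
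\end{theorem}
\begin{proof}
Codewords with two ends are the two-way infinite non-backtracking walks in $B_2$. All of them are periodic exactly when $\rho\le1$. This proves the first claim and gives $k\ge3$ in the remaining case.

Each accumulator lifts to disjoint subtrees of $T$, and each of them supports exactly one line. Let $x$ be a codeword with finitely many ends. Its active variable nodes outside the accumulators form a finite set $S$, which is empty exactly when $x$ is a sum of lines. A lifted accumulator that receives an odd number of edges from $S$ contains an end of $x$. Conversely, any set $S$ as in the statement extends to a codeword with one end in each such accumulator and no other end. So $k$ is the least possible number of these odd accumulators, and $k\le\kappa$.

Split $S$ into pieces connected through checks outside the accumulators. Each piece sends at least $\kappa\ge3$ edges to accumulators. Contract the pieces and the adjacent lifted accumulators in $T$. The result is a finite forest with at least $\kappa$ leaves. Each leaf is an accumulator that receives exactly one edge. Hence $k\ge\kappa$.
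\end{proof}

When $\rho\le1$, we thus have $k=\infty$ exactly when deleting the accumulators and peeling once more produces no variable node of degree zero. For proper Tanner graphs with $k\ne0$, the best minimum distance grows as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Stability matrix & Invariant & Best minimum distance\\
\hline
$\rho>1$ & $k=2$ & of order $\log n$\\
$\rho=1$ & $3\le k<\infty$ & between $cn^{1-2/k}$ and $Cn^{1-2/k}\log n$\\
$\rho=1$ & $k=\infty$ & at least $cn$\\
$\rho=0$ & $k=\infty$ & at least $cn$\\
\hline
\end{tabular}
\end{center}

Every $k\in\{3,4,\dots,\infty\}$ occurs at $\rho=1$. If an accumulator passes through all checks and the other variable nodes have minimum degree $q\ge3$, then $k=q$. This is the structure of \cite{tz,arnault}. For repetition followed by two accumulating stages, only the last stage forms a cycle of $B_2$. Deleting it leaves all variable degrees at least two, so $k=\infty$, in agreement with \cite{bms}. The stability matrix cannot distinguish these structures, while the number of ends does.

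\section{Conclusion}
For every proper protograph with binary linear components, the optimal growth exponent of the minimum distance is determined by the ends of codewords on the universal cover. The upper bounds need no assumption on puncturing or on the permutations, and the lower bounds are attained by expurgated random lifts. For $3\le k<\infty$ a factor $\log n$ remains between them. We have not classified MET ensembles in which one edge type is shared by several variable or check node types, since their graphs need not be lifts of a fixed protograph.

\end{document}
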